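# Two Hidden Layers, Two Newton Steps: The Optimal Error of Depth-3 ReLU Networks for the Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately depth-3 ReLU networks approximate the median of $d$ independent uniform inputs. Suppose the hidden layers have $w$ and $n$ neurons, where $8d\le w\le d^{3/2-\gamma}$ and $w\le n\le \exp(d^{\gamma/20})$ for a fixed $\gamma>0$. Then the optimal mean squared error is
$$\Theta_\gamma\Big(d^{-5/4}\,w^{-1/2}\sqrt{\log d/\log n}\Big).$$
The lower bound allows arbitrary weights. At linear width the optimum is $\Theta(d^{-7/4})$, and two Newton steps attain it. As a consequence, the median requires width $d^{3/2-o(1)}$ at an accuracy that the maximum reaches with width $O(d^{4/3}\log d)$. This confirms, at depth 3, the suggestion of Dutta, Safran and Valiant that the median is strictly harder than the maximum.

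## 1 Introduction

Order statistics are a useful test of what depth contributes to a neural network. They are simple, Lipschitz and common in applications, yet shallow networks appear to handle them poorly. Most work has concerned the maximum [12, 13, 15].

Dutta, Safran and Valiant [5] studied the median under the uniform distribution on $[0,1]^d$. They obtain arbitrarily small error with depth 3 and width $O(d^2)$, and error $\exp(-d^{\Omega(1)})$ with depth 46 and width $O(d)$. Conversely, they show that depth 3 and width $d^2/20$ leave error $\Omega(d^{-c})$, for an unspecified constant $c$ and exponentially bounded weights. This bound is inherited from the maximum. They ask whether arguments specific to the median give stronger bounds and show that it is the harder function.

Lower bounds inherited from the maximum cannot exceed $O(d^{-2})$, because a constant approximates the maximum to that accuracy. How large is the true error for the median?

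In this paper we answer this for depth 3 and first-layer width up to $d^{3/2-\gamma}$. Let $\mathcal E(w,n)$ be the optimal error with hidden layers of $w$ and $n$ neurons. For fixed $\gamma\in(0,1/2)$ and large $d$, we prove
$$\mathcal E(w,n)=\Theta_\gamma\left(\frac1{d^{5/4}\sqrt w}\sqrt{\frac{\log d}{\log n}}\right)\qquad\text{for }\ 8d\le w\le d^{3/2-\gamma},\quad w\le n\le e^{d^{\gamma/20}}.\tag{1}$$
Thus the two layers play very different roles. Widening the first reduces the error polynomially, while a polynomial gain from the second costs $\exp(d^{\Omega(1)})$ neurons.

Section 2 fixes notation, Sections 3 and 4 state the upper and lower bounds, and Section 5 lists open questions. The proofs are in the appendices.

### Our contributions

- We construct a depth-3, width-$w$ network with error $O(d^{-5/4}w^{-1/2})$ (Theorem 3.1), and quantify the gain from a wider second layer (Theorem 3.2).
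- We prove the matching lower bound, for arbitrary weights and essentially arbitrary second-layer activations (Theorem 4.1). This is our main result.
- We separate the median from the maximum by a polynomial factor in width, whether error is measured absolutely or relative to the variance (Corollary 4.2).
- As a by-product, we obtain the corresponding rate at depth 2 (Corollary 4.3).

### Additional related work

**Lower bounds for the maximum.** Safran, Reichman and Valiant [12] restrict a depth-3 network to a small region, involving three coordinates, on which its first layer is affine. Related methods give bounds for exact computation [13, 15]. We borrow the idea of restricting to a box. To reach the true error, however, our box must have dimension about $d^{3/2}/w$, and many first-layer neurons remain non-linear on it.

**Depth separations.** Exponential lower bounds for depth 2 go back to [6, 3], and are now known on uniform cubes for arbitrary ridge profiles [16]. An exponential $L_2$ hierarchy for constructed targets appears in [14]. Our aim is instead the exact order of the error for a given natural function.

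**Sources of the techniques.** One Newton step is Bahadur's representation of a quantile [1], whose remainder was determined by Kiefer [9]. Annihilating ridge functions by differential operators is classical [4], and our use of it resembles the partial derivative method [10]. We also use the Hoeffding decomposition [8, 7] and standard noise stability arguments [11].

## 2 Preliminaries and notation

**Notations.** We write $\mathcal R_\nu(\mathbf x)$ for the $\nu$-th smallest entry of $\mathbf x$, and $\operatorname{med}=\mathcal R_{\lceil d/2\rceil}$. The subvector indexed by $J$ is $\mathbf x_J$, and $[z]_+=\max\{0,z\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ is sufficiently large in terms of $\gamma$.

**Neural networks.** A depth-3 network has two fully connected hidden layers and an affine output. Its width is the size of the larger hidden layer. Weights are unrestricted.

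Our constructions use threshold gates $\mathbb 1\{z\ge0\}$, each replaced by the two neurons $[z/\delta+1]_+-[z/\delta]_+$ with $\delta\to0$. The arguments of these gates are almost surely non-zero and the outputs stay bounded, so the error converges by dominated convergence.

**Approximation error.** The error of $\mathcal N$ for a target $f$ is $\mathbb E(\mathcal N(\mathbf x)-f(\mathbf x))^2$, with $\mathbf x$ uniform on $[0,1]^d$. We let $\mathcal E(w,n)$ be the infimum of the error for the median over depth-3 ReLU networks with at most $w$ neurons in the first hidden layer and at most $n$ in the second.

## 3 Depth 3 approximations of the median function

### 3.1 Two hidden layers of width $w$

**Theorem 3.1.** *If $8d\le w\le d^{3/2}$, then $\mathcal E(w,w)\le C d^{-5/4}w^{-1/2}$.*

The proof is in Appendix B.2. If $N_t$ counts the inputs that are at most $t$, the Newton step $t\mapsto t+(\lceil d/2\rceil-N_t)/d$ turns a rank error of $s$ into a rank error of about $\sqrt s$. The first layer takes this step from about $w/d$ grid points, one of which has rank error about $s=d^{3/2}/w$. The second layer takes another step, leaving rank error $s^{1/4}$. A telescoping sum avoids spending a layer on selecting the right grid point.

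### 3.2 A wider second hidden layer

**Theorem 3.2.** *There is a constant $C_0$ such that, for $8d\le w\le d^{3/2}$ and every integer $1\le r\le d^{3/2}/w$,*
$$\mathcal E(w,d^{C_0r})\le C d^{-5/4}(wr)^{-1/2}.$$

Here the second layer reproduces all interactions of order at most $r$ among the inputs that share the median's grid cell (Appendix B.3). The upper bound in (1) follows by taking $r=\lfloor \log n/(C_0\log d)\rfloor$, or from Theorem 3.1 if this is zero.

## 4 Lower bounds for approximating the median

**Theorem 4.1.** *Fix $\gamma\in(0,1/2)$. Let $d\le w\le d^{3/2-\gamma}$ and $d\le n\le\exp(d^{\gamma/20})$. Let $\mathcal N$ be a depth-3 network with at most $w$ ReLU neurons in its first hidden layer and at most $n$ neurons, with any locally bounded Borel activations, in its second. Then, for a constant $c_\gamma>0$,*
$$\mathbb E(\mathcal N(\mathbf x)-\operatorname{med}(\mathbf x))^2\ge c_\gamma\, d^{-5/4}w^{-1/2}\sqrt{\log d/\log n}.$$

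The variances of the maximum and the median are $\Theta(d^{-2})$ and $\Theta(d^{-1})$. The following separation survives normalizing by them, and therefore also holds for absolute error.

**Corollary 4.2.** *At depth 3, ReLU networks of width $O(d^{4/3}\log d)$ approximate the maximum with error at most $\operatorname{Var}(\max)/d$. Approximating the median with error at most $\operatorname{Var}(\operatorname{med})/d$ requires width $d^{3/2-o(1)}$.*

**Corollary 4.3.** *For $2d\le n\le\exp(d^{1/20})$, the optimal error for the median among depth-2, width-$n$ ReLU networks is $\Theta(d^{-3/2}\sqrt{\log d/\log n})$.*

### 4.1 Proof sketch of Theorem 4.1

The full proofs of the theorem and its corollaries are in Appendix C.

**Restriction step.** We fix all inputs except the $s\approx d^{3/2}/w$ that lie in a short interval containing the median. After fixing at most half of these too, all but $s^{0.7}$ first-layer neurons are affine outside an exponentially small part of the remaining box. Each second-layer neuron then depends on one linear form of its own and on $s^{0.7}$ shared forms.

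**Test function step.** We split the variables into blocks and isolate the part of the target that is a non-affine additive function in at least $k\approx\log n/\log d$ blocks. A small perturbation makes this part *exactly* orthogonal to the network. Exact orthogonality is what permits arbitrary weights.

**Spectral step.** For a central order statistic of $s$ inputs, this part has squared norm $\Omega(s^{-3/2}k^{-1/2})$. Multiplying by the squared length $(s/d)^2$ of the interval gives the theorem.

## 5 Summary and future work

At linear width, one Newton step is optimal for depth 2 and two are optimal for depth 3, with errors $\Theta(d^{-3/2})$ and $\Theta(d^{-7/4})$. By [5], this pattern must break at some constant depth.

We have not determined the depth-3 error for first-layer widths between $d^{3/2}$ and $d^2$, where it eventually drops to zero. We also did not optimize the exponent $\gamma/20$. It would be interesting to know whether (1) persists until its right-hand side reaches $d^{-2}$.

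## A Appendix notation and standard facts

For a random variable $X$, we write $X\preceq a$ if $\|X\|_p\le C_pa$ for all finite $p\ge1$, with $C_p$ depending only on $p$. Such bounds can be added and, by Hölder's inequality, multiplied. We use the following facts.

- **(F1)** We have $\mathrm{Bin}(m,p)-mp\preceq1+\sqrt{mp}$. If $p$ is bounded away from $0$ and $1$ and $|j-mp|=O(\sqrt m)$, then $\Pr[\mathrm{Bin}(m,p)=j]=\Theta(m^{-1/2})$ for large $m$. A sum of independent Bernoulli variables with total variance $V$ takes each value with probability at most $C/\sqrt V$.
- **(F2)** If the $u_i$ are independent and uniform on $[0,1]$, then $\sum a_iu_i$ has density at most $\sqrt2/\|\mathbf a\|_2$ [2].
- **(F3)** A square-integrable function of independent variables, possibly Hilbert-space valued, has an orthogonal decomposition $f=\sum_Rf_R$. Here $f_R$ depends only on $\mathbf x_R$ and has mean zero in each of these variables [8, 7].

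## B Upper bound proofs

### B.1 Auxiliary lemmas

Let $\mathbf x$ be uniform on $[0,1]^s$, let $1\le\nu\le s$, and put
$$\mu=\mathcal R_\nu(\mathbf x),\qquad N_t=|\{i:x_i\le t\}|,\qquad \Phi(t)=t+\frac{\nu-N_t}s,$$
$$\omega(h)=\sup_{t\in[0,1],\,|t-\mu|\le h}s\,|\Phi(t)-\mu|,\qquad \Xi=\sup_{h\ge0}\big(\omega(h)-sh/2\big).$$
Since $s(\Phi(t)-\mu)=s(t-\mu)-(N_t-\nu)$, every $t\in[0,1]$ satisfies
$$s|t-\mu|\le2|N_t-\nu|+2\Xi,\qquad |N_t-\nu|\le2s|t-\mu|+\Xi.\tag{2}$$

**Lemma B.1.** *(a) If $h\ge1/s$ and $0\le H\preceq h$, where $H$ may depend on $\mathbf x$, then $\omega(H)\preceq\sqrt{sh}$.*

*(b) $\Xi\preceq1$.*

*(c) $\mu-\nu/s\preceq\sqrt\nu/s$ and $\Phi(\nu/s)-\mu\preceq\nu^{1/4}/s$.*

*Proof.* The $s+1$ spacings of the sample are exchangeable. Hence, for deterministic $h\ge1/s$, the part of the supremum $\omega(h)$ on either side of $\mu$ is stochastically dominated by $1+\sup_{t\le\min(h,1)}|N_t-st|$. Apply Doob's inequality to the martingale $(N_t-st)/(1-t)$ for $t\le1/2$, and use symmetry for $t>1/2$. By (F1), this gives $\omega(h)\preceq\sqrt{sh}$.

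Parts (a) and (b) follow by summing geometric series in the pointwise bounds
$$\omega(H)\le\omega(h)+\sum_{i\ge1}\omega(2^ih)\frac{H}{2^{i-1}h},\qquad \Xi\le\omega(1/s)+\sum_{i\ge1}\frac{\omega(2^i/s)^3}{4^{i-2}}.$$
The second bound holds because $h\in(2^{i-1}/s,2^i/s]$ contributes only if $\omega(2^i/s)>2^{i-2}$. For (c), use $N_{\nu/s}-\nu\preceq\sqrt\nu$ in (2), and then apply (a). ∎

**Lemma B.2.** *Let $f=\mathcal R_\nu$ on $[0,1]^s$ and $\nu_*=\min\{\nu,s+1-\nu\}$. For every integer $r\ge1$,*
$$\sum_{|R|>r}\|f_R\|_2^2\le C\big(1+\sqrt{\nu_*/r}\big)s^{-2}.$$

*Proof.* By reflection, assume $\nu_*=\nu$. The case $r\ge s$ is trivial. The case $r=1$ follows from Lemma B.1(c), since $\Phi(\nu/s)$ is additive, that is, a sum of functions of one coordinate.

Let $2\le r<s$, $t_0=\nu/s$ and $h=1+\sqrt{\nu/r}$. Fix a set $S$ of $b=\lceil s/r\rceil\le2s/3$ coordinates, and let $N^S_t$ count only these. Let $T$ be the entry of rank $\nu''=\lceil(s-b)t_0\rceil$ among the other coordinates. Lemma B.1(c) gives $T-t_0\preceq\sqrt\nu/s$, so $T\preceq\nu/s$. Applying (F1) conditionally on $T$,
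$$N_T-\nu=(N_T^S-bT)+b(T-t_0)+O(1)\preceq h.$$
By (2) and Lemma B.1, $T-\mu\preceq h/s$ and $\Phi(T)-\mu\preceq\sqrt h/s$.

The variable $\zeta=N^S_T-N^S_{t_0}-b(T-t_0)$ satisfies $\mathbb E\zeta^2\le b\,\mathbb E|T-t_0|\le Ch$. Since $N_T=\nu''+N_T^S$, the function $\Phi(T)+\zeta/s$ is a function of $\mathbf x_{S^c}$ plus an additive function. Its squared distance from $f$ is at most $Ch/s^2$. Thus the components $f_R$ with $|R|\ge2$ and $R\cap S\ne\emptyset$ have total squared norm at most $Ch/s^2$.

Finally, $\|f_R\|_2$ depends only on $|R|$, and at least a $1-1/e$ fraction of the sets of each size above $r$ meet $S$. ∎

### B.2 Proof of Theorem 3.1

Use the notation above with $s=d$ and $\nu=\lceil d/2\rceil$. Let $K=\lfloor w/(8d)\rfloor$ and $\eta=1/(K\sqrt d)$, so that $\eta d=\Theta(d^{3/2}/w)$ and $\eta d\ge1$. Define the grid
$$t_{-K}=0,\qquad t_j=\frac12+\frac{j}{(K-|j|)\sqrt d}\quad(|j|<K),\qquad t_K=1.$$
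Let $I_j=[t_j,t_{j+1}]$, and let $a_j$ be its endpoint nearer to $1/2$. Every cell has length at least $\eta$, and
$$|t-a_j|\le2\eta\big(1+\sqrt d\,|t-\tfrac12|\big)^2\qquad(t\in I_j).\tag{3}$$
Indeed, for $0\le j\le K-2$, the cell has length $\eta K^2/((K-j)(K-j-1))$ and the bracket is at least $K/(K-j)$. For $j=K-1$, the bracket is at least both $K$ and $\sqrt d|t-a_j|$. Negative $j$ are symmetric.

Let $\pi_j$ clip its argument to $I_j$, let $T_j=\Phi(a_j)$, and define
$$\hat\mu=\frac\nu d+\sum_j\big[\Phi(\pi_j(T_j))-\Phi(t_j)\big].$$

**Implementation.** The first layer computes all $x_i$ and all bits $\mathbb 1\{x_i\le t_j\}$, using at most $4Kd$ neurons. Each $T_j$ and, almost surely, each $\mathbb 1\{x_i\in I_j\}$ is affine in these outputs. The $j$-th summand of $\hat\mu$ equals
$$\pi_j(T_j)-t_j-\frac1d\sum_i\mathbb 1\big\{T_j-x_i+3(\mathbb 1\{x_i\in I_j\}-1)\ge0\big\}.$$
The second layer therefore needs $4Kd+4K\le w$ neurons.

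**Error.** If every $T_j$ is replaced by $\mu$, the formula for $\hat\mu$ telescopes to $\mu$. Hence
$$\hat\mu-\mu=\sum_j\big[\Phi(\pi_j(T_j))-\Phi(\pi_j(\mu))\big].$$
Call $j$ active if $\pi_j(T_j)\ne\pi_j(\mu)$. In that case both points lie between $T_j$ and $\mu$. Let $H$ be the largest $|T_j-\mu|$ over active $j$, or $0$ if there is none. Then $H\le\omega(1)/d\preceq d^{-1/2}$.

By (3), every active $j$ has $|a_j-\mu|\le H+Y$, where
$$Y=2\eta\big(1+\sqrt d\,(H+|\mu-\tfrac12|)\big)^2\preceq\eta.$$
Consequently,
$$H\le\omega(H+Y)/d\le(H+Y)/2+\Xi/d.$$
This gives $H\preceq\eta$. The first inequality and Lemma B.1(a) then give $H\preceq\sqrt{\eta/d}$.

At most $2+2H/\eta\preceq1$ cells are active, and each contributes at most $2\omega(H)/d\preceq(\eta d)^{1/4}/d$. Thus $\mathbb E(\hat\mu-\mu)^2\le C\sqrt{\eta d}/d^2\le Cd^{-5/4}w^{-1/2}$. ∎

### B.3 Proof of Theorem 3.2

Keep the same first layer. Condition on the cell $I_j$ containing $\mu$, on the set $J$ of inputs in it, and on $\nu'=\nu-N_{t_j}$. Now write $s=|J|$. The variables $\xi_i=(x_i-t_j)/|I_j|$, $i\in J$, are independent and uniform, and $\mu=t_j+|I_j|\mathcal R_{\nu'}(\boldsymbol\xi)$.

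Expand $\mathcal R_{\nu'}$ in the product cosine basis of $[0,1]^s$. Retain the terms with at most $r$ non-zero frequencies, each at most $d$. Since $\|\nabla\mathcal R_{\nu'}\|_2=1$ almost everywhere, the terms with a frequency above $d$ have total squared norm at most $d^{-2}\le s^{-2}$. By Lemma B.2, the resulting estimate of $\mu$ has conditional error at most
$$C(|I_j|/s)^2\big(1+\sqrt{\nu'_*/r}\big),\qquad \nu'_*=\min\{\nu',s+1-\nu'\}.$$
Applying (2) to the full sample gives $d|I_j|\le2s+4\Xi$, so $|I_j|/s\preceq1/d$. By (2) and (3), $\nu'_*\le|N_{a_j}-\nu|+1\preceq\eta d$. The overall error is therefore at most $Cd^{-2}(1+\sqrt{\eta d/r})$, which is the claimed bound.

It remains to implement the estimate. By the product-to-sum formula, it is a linear combination of $d^{O(r)}$ terms
$$\mathbb 1\big\{N_{t_j}=\nu-\nu',\ N_{t_{j+1}}-N_{t_j}=s,\ x_i\in I_j\ \forall i\in R\big\}\cdot\cos\theta(\mathbf x),$$
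indexed by $j,s,\nu'$, a set $R$ of size at most $r$, and signed frequencies. By symmetry the coefficients do not depend on $J$, and they are $2^{O(r)}$. Each $\theta$ is affine, and bounded on the cube by some $U=d^{O(1)}$.

Combining the three integer conditions in base $2d+1$ writes the indicator as $\mathbb 1\{Z=0\}$, with $Z$ an integer-valued affine function of the first-layer bits. Let $\varphi$ be a piecewise linear approximation of the cosine on $[-U,U]$ that vanishes outside $[-U-1,U+1]$. Then $\varphi(\theta+(2U+1)Z)$ approximates the term. Taking $d^{O(r)}$ breakpoints per term makes the total pointwise error at most $1/d$, using $d^{O(r)}$ second-layer neurons. ∎

## C Lower bound proofs

An *$(n,q)$-ridge sum* is a function $\sum_{l=1}^nG_l(\mathbf v_l\cdot\mathbf x,L\mathbf x)$, where the common matrix $L$ has at most $q$ rows and the $G_l$ are locally bounded Borel functions. Fixing coordinates preserves this form.

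### C.1 Test function step

Let $\rho(t)=630t^4(1-t)^4$, a probability density on $[0,1]$ with $\rho<2.5$. In Appendices C.1–C.3, norms and inner products of functions refer to $\rho^{\otimes m}$, and $\|\cdot\|$ is the $L_2$ norm. Let $\mathcal H\subset L_2(\rho)$ be the orthogonal complement of the affine functions.

Split the $m$ coordinates into $B$ blocks whose sizes differ by at most one, and put $b=\lfloor m/B\rfloor$. For a block $\beta$, let
$$W_\beta=\Big\{\sum_{i\in\beta}h(x_i):h\in\mathcal H\Big\}.$$
Let $P_\beta$ be the orthogonal projection onto $W_\beta$, acting only on the variables in $\beta$. For a set $A$ of blocks and a parameter $k$, put
$$P_A=\prod_{\beta\in A}P_\beta\prod_{\beta\notin A}(I-P_\beta),\qquad P=\sum_{|A|\ge k}P_A.$$
The $P_A$ are projections with mutually orthogonal ranges.

**Lemma C.1.** *There is a constant $C_1$ with the following property. Let $2\le m\le d$ and $b\ge C_1$. Let $u\in L_4$, and let $g$ be an $(n,q)$-ridge sum. Let $\chi$ be smooth and $[0,1]$-valued, with $|\partial_S\chi|\le d^{3B}$ for every set $S$ of at most $B$ coordinates. If*
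$$\big(1+\sqrt{C_1q/b}\big)^B-1+\sqrt{2^Bn}\,(C_1/b)^{k/2}\le\epsilon\le1,\tag{4}$$
*then*
$$\|Pu\|\le3\|(u-g)\mathbb 1_{\operatorname{supp}\chi}\|+2\epsilon\|u\|+\epsilon^{-1}d^{C_1B}\Pr[\chi\ne1]^{1/4}\|u\|_4 .$$

*Proof.* Both sides are continuous in $u\in L_4$ and $g\in L_2$. Mollifying the $l$-th term of $g$ preserves its invariance under translations by $\ker L\cap\mathbf v_l^\perp$, and hence its form. We may therefore assume that $u$ is a polynomial and the $G_l$ are smooth.

**One coordinate.** For $h\in\mathcal H$, define
$$D_if=\frac{\partial_i(\rho(x_i)f)}{\rho(x_i)},\qquad \mathcal Ih(t)=\frac1{\rho(t)}\int_0^th\rho=-\frac1{\rho(t)}\int_t^1h\rho .$$
Then $D\mathcal Ih=h$, and $\mathcal I$ maps polynomials in $\mathcal H$ to polynomials. Hölder's inequality gives $|\mathcal Ih(t)|\le C\|h\|_p(t(1-t))^{1-5/p}$, so $\mathcal I$ is bounded in $L_p(\rho)$ for $p=2,4$. The mean of $\mathcal Ih$ is $\int(1-t)h(t)\rho(t)\,dt=0$. Also, $D1=\rho'/\rho$ has mean zero and lies in $L_4(\rho)$.

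**One block.** Give matrices the Frobenius norm. Define a linear map on $\mathbb R^{\beta\times\beta}\otimes W_\beta$ by
$$\Gamma_\beta\Big(X\otimes\sum_ih(x_i)\Big)=\sum_{i,j\in\beta}X_{ij}D_i\big[\mathcal Ih(x_j)\big].$$
Then $\Gamma_\beta(I\otimes v)=v$. A general element of the domain is an array $(h_{ij})$ with squared norm $|\beta|\sum\|h_{ij}\|^2$, and its image is
$$\sum_ih_{ii}(x_i)+\sum_{i\ne j}\frac{\rho'}{\rho}(x_i)\,\mathcal Ih_{ij}(x_j).$$
All factors have mean zero, so terms with different sets $\{i,j\}$ are orthogonal. Therefore $\|\Gamma_\beta\|^2\le C_1/b$.

**Several blocks.** Fix $A$ with $|A|\ge k$, and let $\mathbf i,\mathbf j$ range over choices of one coordinate from each block of $A$. We can write $P_Au=\sum_{\mathbf j}h_A(\mathbf x_{\mathbf j},\mathbf x')$, where $\mathbf x'$ lists the variables of the other blocks and $h_A$ belongs to $\mathcal H$ in each of its first $|A|$ arguments. Let $V_{\mathbf j}$ result from applying $\mathcal I$ in each of these arguments to the $\mathbf j$-th term.

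The map $\Gamma_A=\bigotimes_{\beta\in A}\Gamma_\beta$, extended by the identity on functions of $\mathbf x'$, satisfies
$$\Gamma_A(X\otimes P_Au)=\sum_{\mathbf i,\mathbf j}X_{\mathbf{ij}}D_{\mathbf i}V_{\mathbf j},\qquad\|\Gamma_A\|\le(C_1/b)^{k/2}.$$

Let $Q_\beta$ be the orthogonal projection of $\mathbb R^\beta$ onto $\mathbb R^\beta\cap\ker L$, so that $I-Q_\beta$ has rank at most $q$. Put $Q_A=\bigotimes_{\beta\in A}Q_\beta$. Let $\Pi_A$ be the orthogonal projection onto the span of the $n$ tensors $\bigotimes_{\beta\in A}Q_\beta(\mathbf v_l)_\beta$. Then $X^A=Q_A-\Pi_A$ is an orthogonal projection.

Differentiating along $\ker L$ affects only the first argument of each $G_l$. So at every point, $Q_A(\partial_{\mathbf i}g)_{\mathbf i}$ lies in the range of $\Pi_A$, and hence $X^A(\partial_{\mathbf i}g)_{\mathbf i}=0$. Define
$$\psi=\sum_{|A|\ge k}\sum_{\mathbf i,\mathbf j}X^A_{\mathbf{ij}}D_{\mathbf i}(\chi V_{\mathbf j}).$$
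This function vanishes outside $\operatorname{supp}\chi$. Integration by parts has no boundary terms, as $\rho(0)=\rho(1)=0$, and it gives $\langle\psi,g\rangle=0$.

**Distance from $Pu$.** Let $\psi_1$ be the same sum with $\chi$ replaced by $1$. Define $T_\beta v=v-\Gamma_\beta((I-Q_\beta)\otimes P_\beta v)$. This operator equals $\Gamma_\beta(Q_\beta\otimes\cdot)$ on $W_\beta$ and the identity on $W_\beta^\perp$, and $\|T_\beta-I\|\le\sqrt{C_1q/b}$. Thus
$$\psi_1=\Big(\bigotimes_\beta T_\beta\Big)Pu-\sum_{|A|\ge k}\Gamma_A(\Pi_A\otimes P_Au).$$
Since $\|\Pi_A\|_F\le\sqrt n$ and $\sum_{|A|\ge k}\|P_Au\|\le2^{B/2}\|Pu\|$, condition (4) yields $\|\psi_1-Pu\|\le\epsilon\|Pu\|$.

By the product rule, $\psi_1-\psi$ is a sum of at most $4^Bm^{2B}$ terms
$$X^A_{\mathbf{ij}}\,\partial_S(1-\chi)\,D_{\mathbf i\setminus S}V_{\mathbf j},\qquad S\subseteq\mathbf i.$$
The first factor has magnitude at most $1$. The second has magnitude at most $d^{3B}$ and vanishes almost everywhere on $\{\chi=1\}$.

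For the third factor, note that $P_\beta v=\sum_{i\in\beta}\bar h(x_i)$, where $\bar h$ is the average of the projections onto $\mathcal H$ of the one-coordinate conditional expectations of $v$. So $P_\beta$ has norm at most $Cm$ on $L_4$. Since $h_A$ is a conditional expectation of $P_Au$, we get $\|h_A\|_4\le(Cm)^B\|u\|_4$. The third factor arises from $h_A$ by applying $\mathcal I$ in some variables and multiplying by $\rho'/\rho$ in new variables. Its $L_4$ norm is thus at most $C^B\|h_A\|_4$. For $C_1$ large enough, Hölder's inequality gives
$$\|\psi_1-\psi\|\le\xi:=d^{C_1B}\Pr[\chi\neq1]^{1/4}\|u\|_4.$$

If $\xi>\epsilon\|Pu\|$, the lemma holds. Otherwise $\|\psi-Pu\|\le2\epsilon\|Pu\|$ and $\|\psi\|\le3\|Pu\|$. The lemma then follows from Cauchy–Schwarz and the identity
$$\|Pu\|^2=\langle\psi,u-g\rangle+\langle Pu-\psi,u\rangle.\qquad∎$$

### C.2 Spectral step

In this subsection and the next, $\mathbf x$ is uniform on $[0,1]^s$, and
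$$d^{\gamma/2}\le s\le d,\qquad s/3\le\nu\le2s/3,\qquad 2\le k\le s^{1/20}.$$
We fix a set $J'$ of at least $s/2$ coordinates, and write $\mathbf z$ for the coordinates outside it. We also fix an event $\mathcal G$, determined by $\mathbf z$, with probability at least $1/2$.

Independently declare each $i\in J'$ *free* with probability $\rho(x_i)/3$. Let $F$ be the free set, $m=|F|$, and let $\mathbf y$ list all non-free coordinates. Given $F$, all coordinates are independent. The free ones have density $\rho$, and those in $J'\setminus F$ have density $(3-\rho)/2\in[1/4,3/2]$. Let $f_{\mathbf y}$ be $\mathcal R_\nu$ as a function of the free coordinates.

**Lemma C.2.** *There is an absolute integer constant $\Lambda$ such that, when $F$ is split into $B=\Lambda^4k$ blocks,*
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\mathbb 1\{m\ge s/7\}\,\|Pf_{\mathbf y}\|^2\big]\ge cs^{-3/2}k^{-1/2}.$$

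*Proof.* Put $r=\Lambda^2k$, $\ell=\sqrt{s/r}$ and $\delta=\ell/s$, and note that $\ell\to\infty$. Constants do not depend on $\Lambda$ until it is fixed below. Let $X_t$ and $Y_t$ count the free and non-free entries that are at most $t$, and let $p_t=\int_0^t\rho$.

**Conditioning.** Consider $\lfloor\sqrt r\rfloor$ consecutive intervals of length $\delta$ starting at $\nu/s$, called *slots*. Their total length is at most $s^{-1/2}$. For a slot with left endpoint $t_0$, put $\kappa=\nu-Y_{t_0}$. Call the slot *typical* if:

- $m\ge s/7$ and $|\kappa-mp_{t_0}|\le10\sqrt s$;
- it contains at most $2\ell$ non-free entries, and at least $\ell/20$ entries indexed by $J'\setminus F$.

The variable $\kappa-mp_{t_0}=(\nu-N_{t_0})+(X_{t_0}-mp_{t_0})$ has second moment at most $4s$. The other conditions concern binomial variables whose means are at least $s/6$, at most $\ell$, and at least $\ell/12$, respectively. By Chebyshev's inequality, each slot is typical with probability at least $0.9$.

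Condition on $F$ and $\mathbf z$. For each $i\in J'\setminus F$, also condition on the slot containing $y_i$, or on its value if it lies in no slot. This determines $\mathcal G$ and which slots are typical. The unrevealed $y_i$ are independent, with densities within a factor $6$ of uniform on their slots.

Let $f^i_a$ be the conditional mean of $f_{\mathbf y}$ given $y_i=a$. Keeping only the first-order terms in (F3),
$$\mathbb E\|Pf_{\mathbf y}\|^2\ge\frac12\sum_i\mathbb E\big\|P(f^i_{a'}-f^i_a)\big\|^2,\tag{5}$$
where $a,a'$ are independent copies of the unrevealed variable $y_i$.

**Moving one entry.** Fix such an $i$ in a typical slot, and points $a,a'$ of that slot with $a'-a\ge\delta/3$. Since $\mathcal R_\nu=\int_0^1\mathbb 1\{X_t+Y_t<\nu\}\,dt$,
$$\Delta:=f^i_{a'}-f^i_a=\mathbb E_{\mathbf y_{-i}}\int_a^{a'}\mathbb 1\{X_t=\kappa_t\}\,dt.$$
Here $\kappa_t=\nu-1-Y_t^{-i}$, with $Y^{-i}$ omitting entry $i$. The function $\kappa_t$ is non-increasing and lies in $[\kappa-2\ell,\kappa]$. By (F1), $\Pr[X_t=\kappa_t]=\Theta(s^{-1/2})$.

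Let $G=\mathbb 1\{\kappa-8\ell\le X_{t_0}\le\kappa\}$. We claim that
$$\|G\|^2=\Theta(\delta\sqrt s),\qquad\langle\Delta,G\rangle\ge c\delta/\sqrt s,\qquad\|\Delta\|^2\le C\delta s^{-3/2}.\tag{6}$$
The first estimate is (F1). For the second, given $X_t=\kappa_t$, the difference $X_t-X_{t_0}$ has mean $\kappa_t(p_t-p_{t_0})/p_t\le3\ell$. With probability at least $1/2$ it is at most $6\ell$, and then $G=1$.

For the third, the events $X_t=\kappa_t$ and $X_{t'}=\kappa_{t'}$, with $t<t'$, can both hold only if no free entry lies in $(t,t']$. Their joint probability is therefore at most $Cs^{-1/2}e^{-cs(t'-t)}$. Integrate over $t,t'$ and apply Jensen's inequality to the average over $\mathbf y_{-i}$.

**The function $G$ is close to the range of $P$.** Let $\phi$ be $\mathbb 1\{x\le t_0\}$ standardized under $\rho$, and expand $G=\sum_{R\subseteq F}\hat G_R\prod_{j\in R}\phi(x_j)$. Draw $R$ with probability $\hat G_R^2/\|G\|^2$. If $\mathbf x^*$ resamples each free coordinate independently with probability $\tau\le1/2$, then
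$$\mathbb E(1-\tau)^{|R|}=\Pr[G(\mathbf x^*)=1\mid G(\mathbf x)=1].$$

Given any $\mathbf x$ with $G(\mathbf x)=1$, the new count $X^*_{t_0}$ is a sum of independent Bernoulli variables, with variance $\Theta(\tau s)$ and mean $X_{t_0}+O(\tau\sqrt s)$. By (F1), the displayed probability is at most $C\ell/\sqrt{\tau s}=C/\sqrt{\tau r}$.

On the other hand, given $G=1$, each value of $X_{t_0}$ has probability at most $C/\ell$. By Chebyshev's inequality, the complementary probability is at most
$$\frac C\ell\sum_{j\ge1}\min\{1,C\tau s/j^2\}\le C\sqrt{\tau r}.$$
Use $\tau=\Lambda/r$ in the first bound and $\tau=1/(\Lambda r)$ in the second. It follows that $\Lambda k\le|R|\le\Lambda^3k$, except with probability $C/\sqrt\Lambda$.

Given its size, $R$ is uniform, and two of its elements share a block with probability at most $2/B$. By Markov's inequality, except with further probability $4/\Lambda$, at least $\Lambda k/2$ blocks contain exactly one element of $R$.

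Write $\phi=\phi_1+\phi_2$, with $\phi_1$ affine and $\phi_2\in\mathcal H$. The quantity $\|\phi_2\|^2$ is positive and continuous in $t_0\in[1/4,3/4]$, so it is at least $c$. Substituting this sum refines the expansion of $G$ into orthogonal products. In the corresponding distribution, each element of $R$ independently receives the factor $\phi_2$ with probability $\|\phi_2\|^2$.

On functions symmetric within $\beta$, the operator $P_\beta$ retains exactly the products that have a single non-constant factor in $\beta$, equal to $\phi_2$. So $\|PG\|^2/\|G\|^2$ is the probability that at least $k$ blocks have this property. One more use of Chebyshev's inequality gives
$$\|G-PG\|^2\le C\Lambda^{-1/2}\|G\|^2.$$

**Conclusion.** By (6), we can fix $\Lambda$ so that $\|\Delta\|\|G-PG\|\le\frac12\langle\Delta,G\rangle$. Then
$$\|P\Delta\|^2\ge\langle\Delta,PG\rangle^2/\|G\|^2\ge c\delta s^{-3/2}.$$
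In (5), $|a-a'|\ge\delta/3$ with constant probability, so each typical slot contributes at least $c\ell\delta s^{-3/2}$. For each slot, the probability that it is typical and $\mathcal G$ holds is at least $0.4$. Removing the conditioning gives the lower bound $c\sqrt r\,\ell\delta s^{-3/2}=cs^{-3/2}r^{-1/2}$. ∎

### C.3 The error on a single box

Put $\lambda=s^{0.1}$. Given at most $d^2$ unit vectors $\mathbf a_l\in\mathbb R^{J'}$, let
$$\Omega=\big\{\mathbf x_{J'}\in[0,1]^{J'}:\ |\mathbf a_l\cdot(\mathbf x_{J'}-\tfrac12\mathbf 1)|\le\lambda+1\ \text{ for all }l\big\}.$$

**Proposition C.3.** *Let $\mathcal N$ be a bounded Borel function on $[0,1]^s$. Suppose that, whenever $\mathcal G$ holds, $\mathcal N(\cdot,\mathbf z)$ agrees on $\Omega$ with an $(n,q)$-ridge sum, where $n\le s^{k/2}$ and $q\le s^{0.7}$. Then*
$$\mathbb E(\mathcal N-\mathcal R_\nu)^2\ge cs^{-3/2}k^{-1/2}.$$

*Proof.* Convolve the indicator of $[-\lambda-\frac12,\lambda+\frac12]$ with $B$ copies of a fixed smooth probability density rescaled to $[-\frac1{2B},\frac1{2B}]$. The result $\chi_0$ equals $1$ on $[-\lambda,\lambda]$, vanishes outside $[-\lambda-1,\lambda+1]$, and satisfies $|\chi_0^{(j)}|\le(CB)^j$ for $j\le B$. Set
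$$\chi=\prod_l\chi_0\big(\mathbf a_l\cdot(\mathbf x_{J'}-\tfrac12\mathbf 1)\big).$$
Within the cube, $\chi$ is supported in $\Omega$, and $|\partial_S\chi|\le(CBd^2)^B\le d^{3B}$ for $|S|\le B$. Under the uniform distribution, Hoeffding's inequality gives $\Pr[\chi\ne1]\le2d^2e^{-2\lambda^2}$.

Let $u=\mathcal R_\nu-\Phi(\nu/s)$. Then $|u|\le2$, and $\mathbb Eu^2\le Cs^{-3/2}$ by Lemma B.1(c). Condition on $F$ and $\mathbf y$, with $\mathcal G$ holding and $m\ge s/7$. Since $\Phi(\nu/s)$ is additive and $k\ge2$, we have $Pu=Pf_{\mathbf y}$. Moreover, $\mathcal N-\Phi(\nu/s)$ agrees on $\operatorname{supp}\chi$ with an $(n+s,q)$-ridge sum.

Here $B\le Cs^{0.05}$ and $b\ge cs^{0.95}$. The left side of (4), with $n+s$ in place of $n$, is at most $Cs^{-0.075}+s^{-0.2k}$. So Lemma C.1 applies with $\epsilon=s^{-0.07}$. Square its conclusion, average over $F$ and $\mathbf y$, and use Jensen's inequality on the last term. With Lemma C.2, this gives
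$$cs^{-3/2}k^{-1/2}\le27\,\mathbb E(\mathcal N-\mathcal R_\nu)^2+Cs^{-0.14}s^{-3/2}+d^{CB}e^{-\lambda^2}.$$
The last two terms are negligible compared with the left side, because $k^{1/2}\le s^{0.025}$ and $B\log d=o(\lambda^2)$. ∎

### C.4 Proof of Theorem 4.1

Let $\eta=c_0\sqrt d/w$, where $c_0\le1$ is a small absolute constant chosen below. Then $c_0d^\gamma\le\eta d\le\sqrt d$. Consider the cells
$$I=(t,t+\eta],\qquad t=\tfrac12+j\eta,\qquad0\le j<M:=\lfloor1/(\eta\sqrt d)\rfloor.$$
For a cell $I$, let $J_-,J,J_+$ index the inputs below, inside and above it. Put $s=|J|$ and $\nu=\lceil d/2\rceil-|J_-|$. Let $E_I$ be the event that
$$\eta d/2\le s\le2\eta d\qquad\text{and}\qquad s/3\le\nu\le2s/3.$$
On $E_I$ the median equals $\mathcal R_\nu(\mathbf x_J)\in I$, so these events are disjoint. Let $E$ be their union.

Given $s$, the count $|J_-|$ is binomial with mean $d/2+O(\sqrt d)$. By (F1), each pair $(s,\nu)$ allowed by $E_I$ has probability $\Pr[\mathrm{Bin}(d,\eta)=s]\cdot\Theta(d^{-1/2})$. Hence $\Pr[E]\ge c_1$, with $c_1>0$ independent of $c_0$. For the same reason, any events $A_I$ satisfy
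$$\sum_I\Pr[E_I\cap A_I]\le C\eta\sqrt d\ \max_{(s,\nu)}\sum_I\Pr[A_I\mid s,\nu].\tag{7}$$

Given $(s,\nu)$, the partition $(J_-,J,J_+)$ is uniform among those of the prescribed sizes, with the same law for every $I$. Any one index lies in $J$ with probability at most $2\eta$, and any two with probability at most $4\eta^2$. We may write $x_i=tu_i$ on $J_-$ and $x_i=1-(1-t-\eta)u_i$ on $J_+$, with independent uniform $u_i$. By (F2), given the partition,
$$\mathbf a_{J^c}\cdot\mathbf x_{J^c}\ \text{ has density at most }\ C/\|\mathbf a_{J^c}\|_2\ \text{ for every vector }\mathbf a.\tag{8}$$

Consider a first-layer neuron with pre-activation $\mathbf a\cdot\mathbf x+a_0$ and $\mathbf a\ne0$. Its *leader* is a fixed index maximizing $|a_i|$ over $1\le i\le d$. When analyzing one neuron, we relabel so that $|a_1|\ge|a_2|\ge\cdots$, with leader $1$.

**Few neurons cut the box.** The *box* is obtained by fixing $\mathbf x_{J^c}$ and letting $\mathbf x_J$ range over $I^J$. Let $v$ be the pre-activation at its center. The neuron is *cutting* if $|v|<\eta\|\mathbf a_J\|_1/2$. Otherwise it is affine on the box.

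We claim that $\sum_I\Pr[\text{cutting}\mid s,\nu]\le C\eta$. Normalize $\|\mathbf a\|_1=1$, put $\theta=\|\mathbf a_J\|_1$, and distinguish three kinds of partitions.

1. Suppose $\theta\le0.9$. Then $\|\mathbf a_{J^c}\|_2\ge0.1/\sqrt d$. By (8), the sum over cells is at most $CM\eta\theta\sqrt d\le C\theta$. Also $\mathbb E\theta\le2\eta$.
2. Suppose $\theta>0.9$ and $|a_1|\ge2/3$. Then $1\in J$, which has probability at most $2\eta$. For fixed $u_i$, each coordinate of the center is affine in $t$ with slope in $[0,1]$, and the first has slope $1$. So $v$ has slope of magnitude at least $1/3$, and at most three cells have $|v|<\eta/2$.
3. Suppose $\theta>0.9$ and $|a_1|<2/3$. Then $\sum_{i\ne j\in J}|a_ia_j|\ge\theta^2-2\theta/3>1/5$. By Markov's inequality this has probability at most $20\eta^2$, and there are at most $1/\eta$ cells.

This proves the claim. By (7), the expected number of cutting neurons on $E$ is at most $Cw\eta^2\sqrt d=Cc_0\eta d$. Choose $c_0$ so that
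$$\Pr[E\text{ holds and more than }\eta d/4\text{ neurons cut}]\le c_1/4.\tag{9}$$

**Fixing the leaders.** Let $J'$ be $J$ with the leaders of all cutting neurons removed, and let $\mathbf z=\mathbf x_{J\setminus J'}$. The set $J'$ is determined by $I$, $J$ and $\mathbf x_{J^c}$. Let $v'$ be a neuron's pre-activation when the coordinates in $J'$ are moved to the center of $I$. Call a cutting neuron *central* if
$$|v'|<(\lambda+1)\eta\|\mathbf a_{J'}\|_2,\qquad\lambda=s^{0.1}.$$

Centrality does not depend on the values $\mathbf x_{J'}$. By Chebyshev's inequality in those variables, a central neuron satisfies
$$|\mathbf a\cdot\mathbf x+a_0|<(\lambda+2)\eta\|\mathbf a'_J\|_2\tag{10}$$
with conditional probability at least $1/2$. Here $\mathbf a'$ is $\mathbf a$ with its leader set to zero, and we used $1\notin J'$. It therefore suffices to bound the probability of (10), for $\mathbf a'\ne0$.

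The odd-indexed and the even-indexed entries of $\mathbf a$ each have squared mass at least $\|\mathbf a'\|_2^2/2$. If $\|\mathbf a_{J^c}\|_2<\|\mathbf a'\|_2/2$, then $J$ contains more than half the mass of both groups. The product of these two fractions has mean at most $4\eta^2$, so this happens with probability at most $16\eta^2$. For all other partitions we apply (8). Given $(s,\nu)$, the probability of (10) is thus at most
$$16\eta^2+C\lambda\eta\,\frac{\mathbb E\|\mathbf a'_J\|_2}{\|\mathbf a'\|_2}\le C\lambda\eta^{3/2}.$$
Since $w\eta^{3/2}\le\sqrt{\eta d}$, the expected number of central neurons on $E$ is at most $C(\eta d)^{0.6}$. Hence
$$\Pr[E\text{ holds and more than }s^{0.7}\text{ neurons are central}]=o(1).\tag{11}$$

**Applying Proposition C.3.** Let $\mathcal G$ be the event that at most $s^{0.7}$ neurons are central. By (9), (11) and Markov's inequality, with probability at least $c_1/2$ some $E_I$ holds and the data $(I,J,\mathbf x_{J^c})$ satisfy
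$$|J'|\ge s/2\qquad\text{and}\qquad\Pr[\mathcal G\mid I,J,\mathbf x_{J^c}]\ge1/2.$$
Fix such data. Then $\mathbf x_J$ is uniform on the box, and $\mathcal G$ is determined by $\mathbf z$. Rescale inputs and output by the affine map taking $I$ to $(0,1]$. Define $\Omega$ using the normalized vectors $\mathbf a_{J'}$ of all first-layer neurons with $\mathbf a_{J'}\ne0$.

For fixed $\mathbf z$, every non-central neuron is affine on $\Omega$. So each second-layer neuron is a function of one linear form and of the forms $\mathbf a_{J'}\cdot\mathbf x_{J'}$ of the central neurons. When $\mathcal G$ holds, the network therefore agrees on $\Omega$ with an $(n,s^{0.7})$-ridge sum.

Take $k=\lceil4\log n/(\gamma\log d)\rceil$. Since $s\ge c_0d^\gamma/2\ge d^{\gamma/2}$ and $\log n\le d^{\gamma/20}$, we have $n\le s^{k/2}$ and $2\le k\le s^{1/20}$ for large $d$. Apply Proposition C.3 and undo the rescaling:
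$$\mathbb E(\mathcal N-\operatorname{med})^2\ge c\,\eta^2(\eta d)^{-3/2}k^{-1/2}\ge c_\gamma\,d^{-5/4}w^{-1/2}\sqrt{\log d/\log n}.\qquad∎$$

### C.5 Proofs of the corollaries

*Proof of Corollary 4.2.* For each fixed $\gamma$, Theorem 4.1 shows that width at most $d^{3/2-\gamma}$ leaves error $\Omega_\gamma(d^{-2+\gamma/2})$ for the median. This exceeds $\operatorname{Var}(\operatorname{med})/d=\Theta(d^{-2})$.

For the maximum, let $K=\lceil8d^{1/3}\log d\rceil$, $\eta=4\log d/(Kd)$ and $t_j=1-(K-j)\eta$. The function
$$t_0+\sum_{j=0}^{K-1}\min\Big\{\eta,\sum_i[x_i-t_j]_+\Big\}$$
is a depth-3 network of width $Kd$. The event $\max(\mathbf x)<t_0$ has probability at most $d^{-4}$, and there the output is off by at most $1$. Otherwise the output is off by at most $\eta$, and it is exact unless the two largest inputs are within $\eta$ of each other. That event has probability at most $d\eta$. The error is thus at most $d^{-4}+d\eta^3\le d^{-3}/4$, while $\operatorname{Var}(\max)=(1+o(1))d^{-2}$. ∎

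*Proof of Corollary 4.3.* For the lower bound, apply Proposition C.3 with $s=d$, all coordinates in $J'$, $\Omega=[0,1]^d$, $q=0$ and $k=\lceil2\log n/\log d\rceil$.

For the upper bound, $\Phi(\lceil d/2\rceil/d)$ uses $2d$ neurons and has error $O(d^{-3/2})$ by Lemma B.1(c). The cosine truncation of Appendix B.3, applied to the single cell $[0,1]$, needs neither indicators nor a first layer. It has error $O(d^{-3/2}r^{-1/2})$ with $d^{O(r)}$ neurons for $1\le r\le d$. Use the largest $r$ that width $n$ permits, or the first construction if there is none. ∎
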